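# Uniqueness of the extremal variogram and a classification of extremal tree metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremal variogram is conditionally negative definite, and on an extremal tree it is a sum of bivariate edge lengths. We ask which other summary statistics share these properties. For multivariate Pareto distributions that satisfy the usual moment condition, we show that every such statistic that is compatible with taking margins is a multiple of the extremal variogram. We also determine all bivariate coefficients that are additive on extremal trees. They are given by a formula of Lévy–Khintchine type, with directional variograms as the Gaussian part and two further terms that come from the modulus and the complex zeros of a Mellin transform. Neither result assumes continuity, measurability, monotonicity or a particular functional form.

## 1 Introduction

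The joint tail of a random vector is commonly modelled by a multivariate Pareto distribution (Rootzén and Tajvidi, 2006). These distributions form an infinite-dimensional class and extreme observations are scarce, so inference in high dimensions usually starts from a matrix of summary statistics. For the extremal graphical models of Engelke and Hitz (2020), the standard choice is the extremal variogram of Engelke and Volgushev (2022),
$$\Gamma^{(m)}_{ij}=\operatorname{Var}(\log Y_i-\log Y_j\mid Y_m>1),\tag{1}$$
where $Y$ is the multivariate Pareto vector and $m$ is a root node.

Two properties explain this choice. First, $\Gamma^{(m)}$ is conditionally negative definite, so it can be converted into a covariance matrix and used in Gaussian-type algorithms (Engelke et al., 2021; Röttger et al., 2023). Second, if $Y$ is an extremal graphical model on a tree, then $\Gamma^{(m)}$ is additive along paths. The tree is then a minimum spanning tree, and the whole matrix can be computed from the bivariate distributions on the edges.

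The extremal variogram also has drawbacks. It depends on the root, it is sensitive to small amounts of mass near the axes, and it does not exist for models with several extreme directions such as those of Mourahib et al. (2026). Variants have been proposed that condition on half-spaces (Hentschel et al., 2026) or use clipped moments (Hu and Segers, 2026). It does not seem to have been asked how much freedom the two properties leave.

In this paper we answer this question. Theorem 1 describes all bivariate coefficients that are additive on extremal trees. The family is large, and it even has integer-valued members. Theorem 2 shows that conditional negative definiteness removes this freedom: among statistics that are compatible with taking margins, only the multiples of (1) have both properties. The three drawbacks are therefore unavoidable.

The closest earlier results concern functionals that are additive under convolution. Mattner (1999) showed that the continuous ones on distributions with all moments are linear combinations of cumulants. Mu et al. (2024) classified those that are monotone in the stochastic order. Mu et al. (2021) proved that additive divergences satisfying the data processing inequality are, on bounded experiments, mixtures of Rényi divergences. See Balsubramani (2026) for several distributions and Cruz et al. (2026) for $f$-divergences. The extremal functions used below are likelihood ratios, so our additive coefficients are additive divergences. However, the extremal variogram violates the data processing inequality. All these classifications need continuity, monotonicity or a given functional form, whereas Theorem 1 needs only that the values are finite and non-negative.

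Three ideas in the proof of Theorem 1 come from earlier work. Deducing an integral representation from a statement about large convolution powers is the strategy of Mu et al. (2021, 2024). Positivity of large powers under a modulus condition is known for polynomials (De Angelis, 2003; Bergweiler and Eremenko, 2015). Making a signed density positive by a further convolution goes back to Ruzsa and Székely (1983) and is also Mattner's tool.

Section 2 recalls extremal tree models. Section 3 classifies the additive coefficients, and Section 4 characterizes the extremal variogram. The proofs are in the Appendix.

## 2 Background

### 2.1 Multivariate Pareto distributions

A random vector $Y=(Y_i)_{i\in V}$ on $\{x\ge0:\|x\|_\infty>1\}$ is multivariate Pareto if $\mathbb P(Y\in tA)=t^{-1}\mathbb P(Y\in A)$ for $t\ge1$ and Borel subsets $A$, and if $\mathbb P(Y_i>1)$ does not depend on $i$. Its extremal function $W^m$ has the law of $Y/Y_m$ given $Y_m>1$. Unless stated otherwise, we assume the moment condition of Engelke and Volgushev (2022).

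**(T)** There is a $\gamma>0$ such that $\mathbb E(W^m_i)^{-\gamma}<\infty$ for all $i,m\in V$.

The exponent may depend on the distribution. The condition holds for the Hüsler–Reiss, logistic and Dirichlet families, and it does not require densities.

Under (T), all $W^m_i$ are positive with mean one, and $W^i$ has the law of $W^m/W^m_i$ under the measure $W^m_i\,d\mathbb P$ (Dombry et al., 2016). In particular,
$$\mathbb E(W^i_j)^{-\gamma}=\mathbb E\{(W^m_i)^{1+\gamma}(W^m_j)^{-\gamma}\}.$$
Let $\mathcal U$ be the class of real random variables $U$ with $\mathbb Ee^{tU}<\infty$ for all $t$ in a neighbourhood of $[0,1]$. By Hölder's inequality, for any fixed root $m$, the distributions satisfying (T) are exactly those with
$$W^m_i=e^{U_i}/\mathbb Ee^{U_i},\qquad U_m=0,\quad U_i\in\mathcal U.\tag{2}$$
The joint distribution of the $U_i$ is arbitrary.

### 2.2 Extremal tree models

Let $T$ be a tree on $V$, with edges oriented away from $m$, and let $\operatorname{ph}(ij;T)$ be the set of edges between $i$ and $j$. We use the representation of Segers (2020) and Engelke and Volgushev (2022, Proposition 1). The vector $Y$ is an extremal graphical model on $T$ if and only if the increments $U_l-U_h$ in (2) over the edges $(h,l)$ are independent. In that case $W^m_l/W^m_h$ has the law of $W^h_l$. It follows that
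$$\Gamma^{(m)}_{ij}=\operatorname{Var}(U_i-U_j)=\sum_{(h,l)\in\operatorname{ph}(ij;T)}\Gamma^{(h)}_{hl};\tag{3}$$
see Proposition 4 of the latter paper and its proof.

## 3 Extremal tree metrics

### 3.1 A representation formula

**Definition 1.** An *extremal tree metric* is a rule $\rho$ that assigns a number $\rho_{ij}\in[0,\infty)$ to the bivariate Pareto distribution of an ordered pair $(i,j)$, such that in every extremal tree model
$$\rho_{ij}=\sum_{(h,l)\in\operatorname{ph}(ij;T)}\rho_{hl},$$
with edges oriented from $i$ to $j$. Neither symmetry nor strict positivity is required.

We write $\rho_{ij}=\rho(U)$ if $W^i_j$ has the law of $e^U/\mathbb Ee^U$. By Section 2.2, the condition in Definition 1 is equivalent to
$$\rho(U+U')=\rho(U)+\rho(U')\qquad\text{for independent }U,U'\in\mathcal U.\tag{4}$$

The Mellin transform $M(z)=\mathbb E(W^i_j)^z$ is analytic on a neighbourhood of the half-strip $H=\{t+\mathrm is:0\le t\le1,\ s\ge0\}$. Let $H^+$ be the part of $H$ with $s>0$, and define
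$$\Gamma_M(t+\mathrm is)=\frac2{s^2}\log\frac{M(t)}{|M(t+\mathrm is)|}\quad(s>0),\qquad\Gamma_M(t)=(\log M)''(t).\tag{5}$$
This is a continuous function from $H$ to $[0,\infty]$.

For real $t$, $\Gamma_M(t)$ is the directional variogram of Hentschel et al. (2026) in direction $(1-t,t)$. In particular, $\Gamma_M(0)=\Gamma^{(i)}_{ij}$ and $\Gamma_M(1)=\Gamma^{(j)}_{ij}$. For a Hüsler–Reiss pair, $M$ has no zeros and $\Gamma_M$ is constant and equal to the model parameter.

**Definition 2.** Let $\nu$ be a finite Borel measure on $H$ and let $\phi:H^+\to[0,\infty)$ be any function. The pair $(\nu,\phi)$ is *admissible* if
$$p(\zeta)=\phi(\zeta)+\int_H\log^+\frac1{|z-\zeta|}\,\nu(dz)$$
is finite for every $\zeta\in H^+$, and $p(\zeta)=O(e^{-\kappa\operatorname{Im}\zeta})$ as $\operatorname{Im}\zeta\to\infty$ for every $\kappa<\pi$.

**Theorem 1.** *A rule $\rho$ is an extremal tree metric if and only if there is an admissible pair $(\nu,\phi)$ such that, for every bivariate Pareto distribution satisfying (T),*
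$$\rho_{ij}=\int_H\Gamma_M(z)\,\nu(dz)+\sum_{\zeta\in H^+:\,M(\zeta)=0}\phi(\zeta),\tag{6}$$
*where zeros are counted with multiplicity.*

Mellin transforms multiply along paths, so (6) is clearly additive. Admissibility is the exact condition for it to be finite. The substance of the theorem is that there are no other solutions of (4), not even non-measurable ones. We do not claim that the pair $(\nu,\phi)$ is unique. The following examples illustrate the three parts of the formula.

**Example 1.** If $\phi=0$ and $\nu$ is concentrated on $[0,1]$, then $\rho$ is a mixture of directional variograms. The choice $\nu(dt)=\frac12\min(t,1-t)\,dt$ gives $-\log\mathbb E(W^i_j)^{1/2}$. This is minus the logarithm of an entry of the tail pairwise dependence matrix of Cooley and Thibaud (2019), normalized to unit diagonal, and it is a multiple of a Rényi divergence.

The choice $\nu=\delta_0$ gives the extremal variogram, which is not a mixture of Rényi divergences. Indeed, if $W^i_j$ takes the two values $e^{\pm L}$, then all Rényi divergences increase with $L$, while $\Gamma^{(i)}_{ij}=L^2/\cosh^2(L/2)$ does not.

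**Example 2.** If $\phi=0$ and $\nu$ is length measure on the segment from $\mathrm i$ to $2\mathrm i$, then $\rho$ is a version of Khintchine's functional from the arithmetic of distributions (Linnik and Ostrovskii, 1977). For $U=xN$ with $N$ standard Poisson, $M$ has no zeros and $\rho(U)=\int_1^2 2s^{-2}(1-\cos sx)\,ds$ is bounded in $x$. Every non-zero mixture in Example 1 is unbounded in $x$. Thus the mass of $\nu$ on $H^+$ cannot be dispensed with.

**Example 3.** The number of zeros of $M$ in a fixed bounded subset of $H^+$ is an integer-valued extremal tree metric. It vanishes on Hüsler–Reiss distributions, which forces $\nu=0$. Thus the sum in (6) cannot be dispensed with either.

### 3.2 Consequences for structure learning

**Corollary 1.** *Let $\rho$ be an extremal tree metric.*

*(i) If $\rho$ is positive for one Hüsler–Reiss pair, then $\rho_{ij}>0$ whenever $\log W^i_j$ is not concentrated on a set $a+b\mathbb Z$. For every extremal tree model with such edges, the true tree is the unique minimum spanning tree for the weights $\rho_{ij}+\rho_{ji}$.*

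*(ii) If $\rho(U)=0$ for all bounded $U$, then $\rho=0$.*

By part (i), non-parametric tree recovery is a consequence of additivity itself. An additive coefficient that identifies Hüsler–Reiss trees also identifies all trees with continuous edge distributions. We can further say when the choice of coefficient has no effect on the ranking of two pairs.

**Corollary 2.** *Let the pairs $(i,j)$ and $(h,l)$ have Mellin transforms $M_1$ and $M_2$. Then $\rho_{ij}\le\rho_{hl}$ for all extremal tree metrics if and only if $\Gamma_{M_1}\le\Gamma_{M_2}$ on $H$.*

## 4 Uniqueness of the extremal variogram

Consider a rule $D$ that assigns a real matrix $D^{(m)}=(D^{(m)}_{ij})_{i,j\in V}$ to every multivariate Pareto distribution satisfying (T), of any dimension, and to every root $m\in V$. The rule is allowed to ignore the root. We impose three conditions.

**(V1)** The entry $D^{(m)}_{ij}$ is preserved under relabelling of the nodes and under passing to a marginal Pareto distribution that contains $i$, $j$ and $m$.

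**(V2)** The matrix $D^{(m)}$ is symmetric, has zero diagonal and is conditionally negative definite.

**(V3)** In every extremal tree model, $D^{(m)}_{ij}=\sum_{(h,l)\in\operatorname{ph}(ij;T)}D^{(h)}_{hl}$, with edges oriented away from $m$.

Condition (V3) is the identity (3). Together with (V1), it says that the length of an oriented edge depends only on the bivariate distribution on that edge.

**Theorem 2.** *A rule $D$ satisfies (V1)–(V3) if and only if there is a constant $c\ge0$ such that $D^{(m)}=c\,\Gamma^{(m)}$ for all distributions and all roots.*

The conditions mention neither logarithms nor variances, and they do not say how the root is to be used. Although (V3) concerns only trees, the conclusion holds for every distribution satisfying (T). The proof uses (V2) only in dimensions up to five.

**Corollary 3.** *Let $D$ be a non-zero rule satisfying (V1)–(V3). Then*

*(i) $D$ depends on the root;*

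*(ii) $D$ is not continuous under weak convergence of multivariate Pareto distributions;*

*(iii) $D$ has no finite extension satisfying (V1)–(V3) to all multivariate Pareto distributions with positive extremal correlations $\mathbb P(Y_j>1\mid Y_i>1)$.*

We close with examples on the role of the conditions.

**Example 4.** The combined variogram $|V|^{-1}\sum_m\Gamma^{(m)}$ satisfies (V2) and (V3), but not (V1). Any symmetric extremal tree metric, used for all roots, satisfies (V1) and (V3). By Corollary 3(i), it violates (V2) unless it is zero.

**Example 5.** One cannot replace $D^{(h)}_{hl}$ by $D^{(m)}_{hl}$ in (V3). Let $N_i(z)=(W^m_i)^z/\mathbb E(W^m_i)^z$. In a tree model, the increment of $N(z)$ over an edge has conditional mean zero given the variables on all other edges, so increments over different edges are orthogonal. Hence $\mathbb E\{N_i(1/2)-N_j(1/2)\}^2$ satisfies (V1), (V2) and the modified condition. Here the length of an edge also depends on the path that joins it to the root.

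## Appendix

### A.1 Preliminaries

For $\delta>0$, let $\ell_\delta$ be the probability density proportional to $e^{\delta x}(1+e^x)^{-1-2\delta}$. A variable with this density belongs to $\mathcal U$, and
$$-1-\delta<(\log\ell_\delta)'<\delta.\tag{A.1}$$

Let $S_\gamma=\{z:-\gamma<\operatorname{Re}z<1+\gamma\}$. Let $\mathcal A$ be the multiplicative semigroup of functions that are analytic and bounded on some $S_\gamma$ and positive on $[0,1]$. Functions that agree on a smaller strip are identified. We say that $F$ *divides* $F'$ if $F'/F\in\mathcal A$, and that $F$ is a *unit* if $1/F\in\mathcal A$.

Let $\mathcal M\subset\mathcal A$ consist of the functions $\mathbb Ee^{zU}$ with $U\in\mathcal U$. It contains $G^a(z)=e^{az^2/2}$ for $a\ge0$. For $F\in\mathcal A$, define $\Gamma_F$ by (5). Then $\Gamma_F:H\to(-\infty,\infty]$ is continuous and satisfies $\Gamma_F(t+\mathrm is)\ge-C/s^2$, so it is bounded below. Moreover, $\Gamma_{FF'}=\Gamma_F+\Gamma_{F'}$ and $\Gamma_{G^a}=a$. Shifting $U$ changes neither $\Gamma_F$ nor the zeros of $F=\mathbb Ee^{zU}$.

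We need the Riesz factorization of bounded analytic functions (Duren, 1970, Chapter 2), transferred to a strip. Fix $\gamma>0$, and put $\kappa=\pi/(1+2\gamma)$ and $q(z)=\cos\{\kappa(\operatorname{Re}z-\frac12)\}$. The map $z\mapsto e^{-\mathrm i\kappa(z-1/2)}$ sends $S_\gamma$ onto the right half-plane. The Blaschke factor for $\zeta\in S_\gamma$ is
$$\beta_\zeta(z)=\frac{\sin\{\kappa(z-\zeta)/2\}}{\cos\{\kappa(z+\bar\zeta-1)/2\}},\qquad|\beta_\zeta(z)|^{-2}=1+\frac{q(z)q(\zeta)}{|\sin\{\kappa(z-\zeta)/2\}|^2}.$$
For $\operatorname{Im}\zeta>0$, let $B_\zeta=\beta_\zeta\beta_{\bar\zeta}\in\mathcal A$. Treating $|z-\zeta|\le\gamma/2$ and $|z-\zeta|>\gamma/2$ separately gives
$$-\log|B_\zeta(z)|\asymp q(\zeta)\Big\{e^{-\kappa|\operatorname{Im}(z-\zeta)|}+\log^+\frac1{|z-\zeta|}\Big\},\qquad z\in H,\tag{A.2}$$
with constants depending only on $\gamma$. An infinite product of such factors that is positive at $1/2$ converges to an element of $\mathcal A$.

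Given $F\in\mathcal A$, choose $\gamma$ so that $F$ is bounded and has no real zeros in $S_\gamma$. Let $\zeta_j$ be its zeros in $S_\gamma$ with positive imaginary part. The factorization theorem gives
$$F=F_0\prod_jB_{\zeta_j},\qquad\sum_jq(\zeta_j)e^{-\kappa\operatorname{Im}\zeta_j}<\infty,\tag{A.3}$$
where $F_0\in\mathcal A$ is bounded and has no zeros in $S_\gamma$. The harmonic function $-\log|F_0|$ is bounded below, so Harnack's inequality in the half-plane yields
$$-\log|F_0(z)|\le Ce^{\kappa|\operatorname{Im}z|},\qquad z\in S_{\gamma/2}.\tag{A.4}$$

### A.2 A positivity lemma

**Lemma 1.** *Let $F\in\mathcal A$ and $a>0$ satisfy $\inf_H\Gamma_F>-a$. Then there is an $L\in\mathcal M$ such that $(FG^a)^nL$ is a positive multiple of an element of $\mathcal M$ for all large $n$.*

**Proof.** Put $Q=FG^a$. Since $F$ is bounded, $\Gamma_Q(t+\mathrm is)\ge a/2$ for large $s$, uniformly for $t$ in a neighbourhood of $[0,1]$. For the remaining $s$ we use $\inf_H\Gamma_Q>0$, continuity and compactness. This gives $\delta,b>0$ such that, for $t\in I=[t_-,t_+]=[-2\delta,1+2\delta]$ and $k=\log Q$,
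$$|Q(t+\mathrm is)|\le Q(t)e^{-bs^2}\quad(s\in\mathbb R),\qquad k''(t)\ge2b.$$
Define the real function
$$f_n(x)=\frac1{2\pi}\int_{\mathbb R}Q(t+\mathrm is)^ne^{-(t+\mathrm is)x}\,ds.$$
By Cauchy's theorem it does not depend on $t\in I$, and for large $n$,
$$|f_n(x)|\le e^{nk(t)-tx},\qquad t\in I.\tag{A.5}$$
Fourier inversion gives $\int e^{zx}f_n(x)\,dx=Q(z)^n$ for $t_-<\operatorname{Re}z<t_+$.

At $x=nk'(t)$ we have
$$\sqrt n\,e^{tx-nk(t)}f_n(x)=\frac1{2\pi}\int\Big\{\frac{Q(t+\mathrm iu/\sqrt n)}{Q(t)}\Big\}^ne^{-\mathrm iu\sqrt n\,k'(t)}\,du\longrightarrow\{2\pi k''(t)\}^{-1/2}.$$
The convergence is uniform in $t\in I$, because the integrand is bounded by $e^{-bu^2}$ and tends to $e^{-k''(t)u^2/2}$ uniformly in $t$. Hence, for large $n$, $f_n>0$ on $J=[x_-,x_+]$, where $x_\pm=nk'(t_\pm)$.

Let $\tau\in\{-\delta,1+\delta\}$. By (A.5) with $t=t_\pm$ and strict convexity of $k$,
$$\int_{J^c}|f_n(u)|e^{\tau u}\,du\le\delta^{-1}\sum_\pm e^{n\{k(t_\pm)+(\tau-t_\pm)k'(t_\pm)\}}=o(e^{nk(\tau)}).$$
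Since $\int f_n(u)e^{\tau u}\,du=e^{nk(\tau)}$, it follows for large $n$ that
$$\int_{J^c}|f_n(u)|e^{\tau u}\,du\le\frac12\int_Jf_n(u)e^{\tau u}\,du.\tag{A.6}$$

Fix any $x\in\mathbb R$. By (A.1), the function $u\mapsto\ell_\delta(x-u)e^{-\tau u}$ decreases if $\tau=1+\delta$. Comparing it with its value at $x_+$ and using (A.6), we get
$$\int_{x_+}^\infty|f_n(u)|\ell_\delta(x-u)\,du\le\frac12\int_Jf_n(u)\ell_\delta(x-u)\,du.$$
For $\tau=-\delta$ the function increases, which gives the same bound for the integral over $(-\infty,x_-)$. Thus $f_n*\ell_\delta\ge0$ everywhere. Its transform is $Q^nL$, where $L(z)=\int e^{zx}\ell_\delta(x)\,dx$. ∎

### A.3 Proof of Theorem 1

Let $\rho$ be an extremal tree metric. We regard it as a function on the positive multiples of elements of $\mathcal M$, ignoring the constant factor. By (4) it turns products into sums. The map $a\mapsto\rho(G^a)$ is additive and non-negative on $[0,\infty)$, so $\rho(G^a)=ca$ for some $c\ge0$.

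*Step 1: extension to $\mathcal A$.* By Lemma 1, every $F\in\mathcal A$ satisfies a relation $F^nM_1=M_2$ with $M_1,M_2$ in the domain of $\rho$. Put
$$\rho(F)=\{\rho(M_2)-\rho(M_1)\}/n.$$
If also $F^{r}M_3=M_4$, then $M_2^rM_3^n=M_4^nM_1^r$, so the value is well defined. The extension is real-valued and additive.

Let $\bar H=H\cup\{\infty\}$ be the one-point compactification, and set $\Gamma_F(\infty)=0$. Then $\Gamma_F$ is lower semicontinuous on $\bar H$ and still additive in $F$. If $a>-\min_{\bar H}\Gamma_F$, then $a>0$, and Lemma 1 gives $n\{\rho(F)+ca\}+\rho(L)\ge0$ for all large $n$. Hence
$$\rho(F)\ge c\min_{\bar H}\Gamma_F,\qquad F\in\mathcal A.\tag{A.7}$$

*Step 2: the measure $\nu$.* If $c=0$, put $\nu=0$. Otherwise, let $\mathcal G$ be the set of continuous functions $g:\bar H\to\mathbb R$ with $g\le c\Gamma_F-\rho(F)$ for some $F\in\mathcal A$. This set is closed under addition, and each member has $\min g\le0$ by (A.7).

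We claim that some probability measure $\lambda$ on $\bar H$ satisfies $\int g\,d\lambda\le0$ for all $g\in\mathcal G$. By weak compactness it suffices to treat finitely many $g_1,\dots,g_r$. If the claim failed for them, the compact convex set of vectors $(\int g_j\,d\lambda)_{j\le r}$ would be disjoint from $(-\infty,0]^r$. Strict separation would give weights $n_j\ge0$ with $\min\sum_jn_jg_j>0$. After a small perturbation and rescaling, the weights are positive integers. This contradicts $\sum_jn_jg_j\in\mathcal G$.

Let $\nu$ be the restriction of $c\lambda$ to $H$. Each function $c\Gamma_F-\rho(F)$ is an increasing limit of continuous functions, so $\int\Gamma_F\,d\nu\le\rho(F)$. In both cases,
$$\rho_0(F)=\rho(F)-\int_H\Gamma_F\,d\nu$$
is therefore finite, additive and non-negative on all of $\mathcal A$. In particular, $\rho_0$ vanishes on units, and $\rho_0(F)\le\rho_0(F')$ whenever $F$ divides $F'$.

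*Step 3: the remainder depends only on the zeros.* For $\zeta\in H^+$, put $\phi(\zeta)=\rho_0(B_\zeta)$. Since $|B_\zeta(z)|\to1$ as $|\operatorname{Im}z|\to\infty$, versions of $B_\zeta$ for different $\gamma$ differ by a unit. Thus $\phi$ does not depend on $\gamma$. For the same reason, $B_\zeta$ is a unit if $\operatorname{Re}\zeta\notin[0,1]$.

Factorize $F\in\mathcal A$ as in (A.3). Choose $\kappa'\in(\kappa,\pi)$ and let $R(z)=\exp[-\cos\{\kappa'(z-\frac12)\}]$. On a sufficiently narrow strip $S_{\gamma'}$,
$$-\log|R(t+\mathrm is)|=\cos\{\kappa'(t-\tfrac12)\}\cosh(\kappa's)\ge C^{-1}e^{\kappa'|s|}.$$
Thus $R\in\mathcal A$, and by (A.4) every power of $F_0$ divides $R$. So $n\rho_0(F_0)\le\rho_0(R)$ for all $n$, which gives $\rho_0(F_0)=0$.

Next let $P_N=\prod_{j>N}B_{\zeta_j}$. Since $P_N(1/2)\to1$, there are $N_r\to\infty$ with $\prod_rP_{N_r}(1/2)>0$. The product $P=\prod_rP_{N_r}$ belongs to $\mathcal A$ and is divisible by all its finite subproducts. Hence $\sum_r\rho_0(P_{N_r})\le\rho_0(P)<\infty$, and $\rho_0(P_{N_r})\to0$. It follows that
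$$\rho_0(F)=\sum_j\rho_0(B_{\zeta_j})=\sum_{j:\,\zeta_j\in H^+}\phi(\zeta_j).$$
This proves (6), even for all $F\in\mathcal A$.

*Step 4: admissibility.* For $\zeta\in H^+$, the function $\Gamma_{B_\zeta}$ is bounded below and $\nu$-integrable, and it has a logarithmic singularity at $\zeta$. So $p(\zeta)<\infty$.

If the decay condition fails, there are $\kappa_0\in(0,\pi)$ and points $\zeta_j\in H^+$ with $s_j=\operatorname{Im}\zeta_j\ge j+1$ and $p(\zeta_j)\ge e^{-\kappa_0s_j}$. Choose $\gamma$ so small that $\kappa>\kappa_0$, and let $n_j=\lceil s_j^2e^{\kappa_0s_j}\rceil$. Then $\sum_jn_je^{-\kappa s_j}<\infty$, so $B=\prod_jB_{\zeta_j}^{n_j}$ belongs to $\mathcal A$ by (A.2).

Points within distance one of $\zeta_j$ have imaginary part in $[1,2s_j]$. Thus (A.2) also gives
$$\Gamma_B(z)\ge-C+C^{-1}\sum_jn_js_j^{-2}\log^+\frac1{|z-\zeta_j|},\qquad z\in H,$$
for some $C\ge1$. By Step 3, $\rho(B)\ge-C\nu(H)+C^{-1}\sum_jn_js_j^{-2}p(\zeta_j)=\infty$, a contradiction.

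*Step 5: the converse.* Let $(\nu,\phi)$ be admissible. The right-hand side of (6) is non-negative and additive, and it remains to show that it is finite.

Factorize $M$ as in (A.3), and let $\sum'$ run over the zeros $\zeta_j\in S_{\gamma/2}$. Only finitely many of these lie in any bounded set, and $\sum'e^{-\kappa\operatorname{Im}\zeta_j}<\infty$. For the other zeros, the logarithmic term in (A.2) is at most a constant times the exponential term. So (A.2)–(A.4) give
$$-\log|M(z)|\le Ce^{\kappa\operatorname{Im}z}+C{\sum}'\log^+\frac1{|z-\zeta_j|},\qquad z\in H.$$

The disc of radius $1/2$ around $\zeta\in H^+$ has $\nu$-measure at most $p(\zeta)/\log2$. The decay of $p$, used with an exponent in $(\kappa,\pi)$, therefore makes the first term $\nu$-integrable.

Let $\zeta_j^*$ be the point of $H$ closest to $\zeta_j$. It has the same imaginary part, and $|z-\zeta_j^*|\le|z-\zeta_j|$ for $z\in H$. The integral of the second term and the sum in (6) are thus bounded by a multiple of $\sum'p(\zeta_j^*)<\infty$. Finally, $\Gamma_M$ is bounded near $[0,1]$ and at most $C(1+\log^+|M|^{-1})$ on the rest of $H$. Hence (6) is finite. ∎

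### A.4 Proofs of Corollaries 1 and 2

For a Hüsler–Reiss pair with parameter $a$, (6) equals $a\,\nu(H)$. If $\log W^i_j$ is not concentrated on a lattice, then neither are its exponential tilts. Their variances are positive and their characteristic functions have modulus less than one away from the origin, so $\Gamma_M>0$ on $H$. This proves the first claim in Corollary 1(i). With positive additive weights, every non-edge is strictly longer than each edge on its path, so the true tree is the unique minimum spanning tree.

In Corollary 1(ii), a uniformly distributed $U$ shows that $\nu=0$. Every $t+\mathrm is\in H^+$ is a zero of $1+e^{\pi(z-t)/s}$, which is proportional to the transform of a two-point distribution. So $\phi=0$.

For Corollary 2, suppose that $\Gamma_{M_1}\le\Gamma_{M_2}$. Then $|M_2|\le C|M_1|$ on $H$. Each zero of $M_1$ in $H^+$ is therefore a zero of $M_2$ of at least the same multiplicity, and (6) gives the claim. Conversely, if $\Gamma_{M_1}>\Gamma_{M_2}$ at some point, then this holds on a bounded, relatively open subset of $H$. Area measure on that subset, with $\phi=0$, is admissible and gives $\rho_{ij}>\rho_{hl}$. ∎

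### A.5 Proof of Theorem 2

By (2) and (3), the rule $c\,\Gamma$ satisfies (V1)–(V3). Conversely, let $D$ satisfy these conditions. For $U,Z\in\mathcal U$ on a common probability space, consider the distribution (2) on $\{0,1,2\}$ with root $0$, $U_1=U$ and $U_2=Z$. Define
$$\rho(U)=D^{(0)}_{01},\qquad\Sigma(U,Z)=\tfrac12\{D^{(0)}_{01}+D^{(0)}_{02}-D^{(0)}_{12}\}.$$
By (V1) and (V2), $\rho(U)\ge0$ depends only on the law of $U$. The kernel $\Sigma$ is symmetric, depends only on the joint law, and is unchanged if constants are added to its arguments.

Let $A,B\in\mathcal U$ be independent. Apply (V3) to the paths $0-1-2$ and $1-0-2$ with increments $A$ and $B$. This gives
$$\rho(A+B)=\rho(A)+\rho(B),\qquad\Sigma(A,A+B)=\rho(A),\qquad\Sigma(A,B)=0.\tag{A.8}$$
In particular, $\Sigma(A,A)=\rho(A)$. By (V1) and (V2), every matrix $(\Sigma(U_i,U_j))_{i,j}$ is then positive semi-definite.

Consider this matrix for the variables $(A+B,A,B,Z)$. By (A.8), its quadratic form vanishes at $(1,-1,-1,0)$, so this vector lies in its kernel. Hence
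$$\Sigma(A+B,Z)=\Sigma(A,Z)+\Sigma(B,Z)\qquad\text{if $A$ and $B$ are independent}.\tag{A.9}$$
The dependence of $Z$ on $(A,B)$ is arbitrary here. In particular, $\Sigma(A+B,Z)=\Sigma(A,Z)$ as soon as $B$ is independent of $A$ and of $Z$ separately. The next lemma exploits the gap between pairwise and joint independence.

**Lemma 2.** *Let $U,U',Z\in\mathcal U$ satisfy $\mathbb E(U\mid Z)=\mathbb E(U'\mid Z)$. Suppose that, for some $\gamma>0$, the conditional expectation $\mathbb E(e^{-\gamma U}+e^{(1+\gamma)U}\mid Z)$ and its analogue for $U'$ are bounded. Then $\Sigma(U,Z)=\Sigma(U',Z)$.*

**Proof.** Add to $U$ a copy of $U'$, and to $U'$ a copy of $U$, both independent of everything else. This preserves the assumptions and the two values of $\Sigma$. We may thus assume that $U$ and $U'$ have the same law $\alpha$.

Let $\alpha_y$ and $\alpha'_y$ be their conditional laws given $Z=y$. Since these have equal means, we can define
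$$h_y(x)=\int(x-u)_+\,(\alpha'_y-\alpha_y)(du)=\int(u-x)_+\,(\alpha'_y-\alpha_y)(du).$$
Then $h_y''=\alpha'_y-\alpha_y$ in the sense of distributions, and $\mathbb Eh_Z(x)=0$ for all $x$. The two expressions show that, uniformly in $y$,
$$|h_y(x)|\le C\min\{e^{\gamma x},e^{-(1+\gamma)x}\}.$$

For $\theta\in[0,1]$, let $U^\theta$ have conditional law $\alpha^\theta_y=(1-\theta)\alpha_y+\theta\alpha'_y$ given $Z=y$. Put $\delta=\gamma/2$ and $\ell=\ell_\delta$. By (A.1), $|\ell'|\le(1+\delta)\ell$ and
$$e^{-(1+\delta)|u|}\le\ell(x-u)/\ell(x)\le\max\{e^{-\delta u},e^{(1+\delta)u}\}.$$
Together with Jensen's inequality, this gives $|h_y*\ell'|\le C\ell$ and $\alpha^\theta_y*\ell\ge\ell/C$, uniformly in $y$ and $\theta$. So there is an $\varepsilon_0>0$ such that
$$f_y(u,v)=(\alpha^\theta_y*\ell)(u)\,\ell(v)+\varepsilon\,(h_y*\ell')(u)\,\ell'(v)$$
is non-negative for all $y$, all $\theta$ and $0\le\varepsilon\le\varepsilon_0$. Both factors in the second term integrate to zero, so $f_y$ is a probability density.

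Suppose that $\theta+\varepsilon\le1$, and let $(A,B)$ have density $f_y$ given $Z=y$. Let $N,N'$ have density $\ell$ and be independent of each other and of everything else. The construction has three properties.

- The margins of $f_y$ are $\alpha^\theta_y*\ell$ and $\ell$. So $(A,Z)$ has the law of $(U^\theta+N,Z)$, and $B$ is independent of $Z$.
- Averaging over $y$ gives the density $(\alpha*\ell)(u)\ell(v)$. So $A$ and $B$ are independent members of $\mathcal U$.
- Given $Z=y$, the sum $A+B$ has density $\alpha^\theta_y*\ell*\ell+\varepsilon\,h_y*\ell'*\ell'=\alpha^{\theta+\varepsilon}_y*\ell*\ell$. So $(A+B,Z)$ has the law of $(U^{\theta+\varepsilon}+N+N',Z)$.

By (A.8) and (A.9),
$$\Sigma(U^{\theta+\varepsilon},Z)=\Sigma(A+B,Z)=\Sigma(A,Z)=\Sigma(U^\theta,Z).$$
Finitely many such steps lead from $\theta=0$ to $\theta=1$. ∎

*One bounded argument.* Let $U$ be bounded and $Z\in\mathcal U$. We may centre both, and we put $r=\operatorname{Cov}(U,Z)$. For any $L>\|U\|_\infty$, construct a random sign $\eta$ with $\mathbb E(L\eta\mid U,Z)=U$. Then $\eta$ is uniform on $\{-1,1\}$ and $\mathbb E(Z\mid\eta)=r\eta/L$. Two applications of Lemma 2 give
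$$\Sigma(U,Z)=\Sigma(L\eta,Z)=\Sigma(L\eta,r\eta/L).$$
In the second application, the conditional moments of $Z$ are at most twice the unconditional ones.

A common $L$ can be used for any two pairs $(U,Z)$. Therefore $\Sigma(U,Z)=f\{\operatorname{Cov}(U,Z)\}$ for a single function $f:\mathbb R\to\mathbb R$. Applying (A.9) to independent uniform signs $A,B$ and $Z=rA+r'B$ shows that $f(r+r')=f(r)+f(r')$. Also $f(r)=\rho(\sqrt r\,\eta)\ge0$ for $r\ge0$. Hence $f(r)=cr$ for some $c\ge0$.

*General arguments.* Let $U\in\mathcal U$, and let $U_n$ be its truncation to $[-n,n]$. By positive semi-definiteness and the previous step,
$$0\le\Delta_n:=\rho(U)-2\Sigma(U_n,U)+\rho(U_n)\longrightarrow\rho(U)-c\operatorname{Var}(U).$$
So $\rho-c\operatorname{Var}$ is an extremal tree metric that vanishes on bounded variables. By Corollary 1(ii) it is zero, and thus $\Delta_n\to0$.

For any $Z\in\mathcal U$, the Cauchy–Schwarz inequality gives $|\Sigma(U,Z)-\Sigma(U_n,Z)|^2\le\Delta_n\rho(Z)$. It follows that $\Sigma(U,Z)=c\operatorname{Cov}(U,Z)$. By (V1) and (2),
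$$D^{(m)}_{ij}=\rho(U_i)+\rho(U_j)-2\Sigma(U_i,U_j)=c\operatorname{Var}(U_i-U_j)=c\,\Gamma^{(m)}_{ij}.$$
∎

### A.6 Proof of Corollary 3

By Theorem 2, $D=c\,\Gamma$ with $c>0$. For the bivariate Dirichlet model with parameters $\alpha_1\ne\alpha_2$, Example 3 of Engelke and Volgushev (2022) gives $\Gamma^{(1)}_{12}-\Gamma^{(2)}_{12}=\alpha_2^{-2}-\alpha_1^{-2}\neq0$. This proves (i).

Let $U_1,U_2,\dots$ be independent, with $U_n=-2^n$ with probability $4^{-n}$ and $U_n=0$ otherwise. Put $W_n=e^{U_n}/\mathbb Ee^{U_n}$. Then $W_n\to1$ in $L^1$, so the corresponding Pareto distributions converge weakly to complete dependence. However, $\operatorname{Var}(U_n)\to1$. This proves (ii).

By the Borel–Cantelli lemma and bounded convergence, each product $\prod_{n>N}W_n$ is positive and has mean one. It is therefore the extremal function of a pair with positive extremal correlation. An extension as in (iii) would assign to $\prod_{n\ge1}W_n$ a value of at least $c\sum_{n\le N}\operatorname{Var}(U_n)$ for every $N$, which is impossible. ∎
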